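# MAX SNP Problems of Intermediate Complexity above Tight Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which complexities a MAX SNP problem can have above its tight lower bound. We study MAX CSP over a fixed finite constraint language, where the only restriction on instances is that no constraint repeats a variable. All our languages have the tight lower bound ⌈m/2⌉ on instances with m constraints. We first give a language of arity two on seven values for which, for every fixed k ≥ 7, deciding whether opt ≥ ⌈m/2⌉ + k is polynomial-time Turing equivalent to quasi-polynomially padded SAT. The parameterized problem is not para-NP-hard unless P = NP, and is not in XP unless NP ⊆ DTIME(n^{O(log n)}). We then show that every nontrivial problem in NP is polynomial-time many-one equivalent to the case k = 1 for some language of arity at most five.

## 1 Introduction

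Let Γ be a finite set of predicates on a finite domain. An instance I of MAX CSP(Γ) is a multiset of m constraints, each applying a predicate of Γ to a tuple of distinct variables. Its optimum opt(I) is the largest number of constraints that one assignment satisfies. This problem is in MAX SNP, since a value can be encoded by a constant number of bits. For the languages we consider, the least optimum of an instance with m constraints is exactly ⌈m/2⌉, as it is for MAX SAT. The above guarantee problem is therefore

$$Q_\Gamma=\{(I,k) : \mathrm{opt}(I)\ge \lceil m/2\rceil+k\},$$

with parameter k. The requirement of distinct variables is the one behind the guarantees for MAX CUT and MAX EXACT c-SAT, and our proofs depend on it.

Mahajan and Raman [15] showed that MAX SAT above ⌈m/2⌉ is fixed parameter tractable. Mahajan, Raman and Sikdar [16] proved that every MAX SNP problem is fixed parameter tractable above *some* lower bound. They also defined tight lower bounds, and proved for a wide class of problems that exceeding one by ε|I| + k is not fixed parameter tractable unless P = NP. Related thresholds for satisfiability are due to Lieberherr and Specker [14].

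Tractability above a tight bound is now known for MAX EXACT c-SAT [1], MAX CUT [4] and ordering constraints of bounded arity [17]; see also the survey [10]. If the clause length grows with the input, MAX SAT above its average can be para-NP-complete, and under the Exponential Time Hypothesis slow growth already puts it outside XP [3].

These results concern particular problems. We ask what range of behaviour is possible. Must the question above a tight lower bound be either polynomial for every fixed k or NP-hard for some fixed k? One might expect so, because exact MAX CSP, with repeated variables allowed, is polynomial or NP-hard for every finite language [18]. We have not found the question in the literature. We show that the answer is no, unless NP ⊆ DTIME(n^{O(log n)}).

The closest earlier work is by Feder and Vardi [7]. They showed that monotone monadic SNP with inequality contains every NP problem up to polynomial-time equivalence; see also [12], and see [11] for constraint satisfaction on restricted inputs. In those settings, the definition of a problem can forbid substructures of the input. A constraint language has no such means. Our contribution is to make the tight lower bound do this work: an instance whose optimum is close to ⌈m/2⌉ is forced to have a prescribed structure.

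Section 2 sets up the languages we use. Section 3 gives an explicit language whose above guarantee problem is neither in XP nor para-NP-hard, under the assumption just stated. Section 4 shows that every nontrivial NP problem occurs at k = 1. It follows that, if P ≠ NP, polynomial-time solvability at k = 1 is an undecidable property of Γ. Section 5 lists some open questions.

## 2 Preliminaries

The *k-th slice* $Q_\Gamma^k$ is the set of instances I with $(I,k)\in Q_\Gamma$. All slices of a problem in XP are in P. If a problem is para-NP-hard, then the union of finitely many of its slices is NP-hard [8]. Logarithms are to base 2, and constraints are counted with multiplicity.

**Definition 1 (Signed Language)** Let the domain be partitioned as $D=D^+\cup D^-$. Write s(x) = ±1 for the *sign* of a value x, and fix two *blank* values $0^+\in D^+$ and $0^-\in D^-$. A language Γ on D is ***signed*** if the following conditions hold.

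1. Every P ∈ Γ has a *polarity* $\epsilon_P=\pm1$, such that P holds on a tuple of blanks exactly when the first entry has sign $\epsilon_P$.
2. Γ contains the unary predicates $U^+$ and $U^-$ that hold exactly on $D^+$ and on $D^-$.

The *score* of P on a tuple is

$$P(x_1,\dots,x_r)-\tfrac12\bigl(1+\epsilon_P\,s(x_1)\bigr)\in\{-1,0,1\}.$$

We say that P *gains* if its score is 1 and *loses* if its score is −1. A predicate can be specified by its polarity, its gains and its losses. The only conditions are that the first entry has sign $-\epsilon_P$ in a gain and sign $\epsilon_P$ in a loss, and that tuples of blanks score 0. The predicates $U^\pm$ never gain or lose.

Given an instance, let $c_v$ be the sum of the polarities of the constraints whose first variable is v, and put $\|c\|=\sum_v|c_v|$. For an assignment σ, let F(σ) be the total score. The *excess* of σ is the number of satisfied constraints minus m/2. By the definition of the score, it equals

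$$\ell(\sigma)+F(\sigma),\qquad\text{where}\quad \ell(\sigma)=\tfrac12\sum_v c_v\,s(\sigma(v)).$$

Since opt(I) is an integer, $(I,k)\in Q_\Gamma$ if and only if some assignment has excess at least k. By adding constraints $U^\pm$ we can give the $c_v$ any integer values without changing F.

**Proposition 1** *Let Γ be signed. For every m, the least optimum of an instance with m constraints is ⌈m/2⌉. Moreover, if ‖c‖ ≥ 2k then $(I,k)\in Q_\Gamma$.*

*Proof.* Every constraint is satisfied by exactly one of the two constant blank assignments, so opt(I) ≥ ⌈m/2⌉. Equality holds for ⌈m/2⌉ copies of $U^+(v)$ together with ⌊m/2⌋ copies of $U^-(v)$. For the second claim, give each v a blank with the sign of $c_v$. Then F = 0 and ℓ = ‖c‖/2. ■

Thus ⌈m/2⌉ is a tight lower bound in the sense of [16], and it is attained at every size.

## 3 A Problem of Intermediate Complexity

Let $D^+=\{0^+,1,2,3\}$ and $D^-=\{0^-,a,b\}$. We call 1, 2 and 3 *colours*. The signed language $\Gamma_0$ consists of $U^+$, $U^-$ and the following four predicates on pairs (x, y).

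| Predicate | Polarity | Gains when | Loses when |
|---|---|---|---|
| S | + | (x, y) is (a, b) or (0⁻, a) | x is a colour |
| H | + | x = b | x is a colour and y is not a different colour |
| T | − | x is a colour | x = y = b |
| N | − | never | x = y = a |

We compare it with the following problem.

PADDED SAT

INSTANCE A formula φ of length n, followed by $2^{\lceil\log n\rceil^2}$ padding symbols.

QUESTION Is φ satisfiable?

**Theorem 1.** *For every fixed k ≥ 1, the slice $Q^k_{\Gamma_0}$ has a polynomial-time Turing reduction to* PADDED SAT. *For every fixed k ≥ 7,* PADDED SAT *has a polynomial-time many-one reduction to $Q^k_{\Gamma_0}$.*

In outline, the H-constraints encode 3-colouring, and the other predicates make them expensive to use. If the optimum is close to the guarantee, the variables carrying H-constraints must be densely joined by T-constraints. A variable of large T-degree must have many children along S-constraints. These children have few parents each, and must again be densely joined by T-constraints. The degrees fall by only a constant factor in each generation, so t variables carrying H-constraints force $t^{\Omega(\log t)}$ constraints in all.

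We view a constraint P(u, v) as a *P-arc* from its *tail* u to its *head* v, and write $\mathrm{in}_P$ and $\mathrm{out}_P$ for the degrees. The *children* of v are the heads of its outgoing S-arcs. A set of variables is *independent* if no T-arc joins two of its members. Let X be the set of tails of H-arcs, and put K = 2k.

**Definition 2 (Tame Instance)** A *probe* is an assignment that equals $0^-$ on all but at most 2K variables. An instance is ***tame*** if ‖c‖ < K and every probe has F < K.

For fixed k, tameness can be checked in polynomial time. An instance that is not tame is a YES-instance. Indeed, either Proposition 1 applies, or ℓ > −k for all assignments and some probe has F ≥ 2k.

**Lemma 1** *In a tame instance:*

1. *$\mathrm{in}_S(v)<K$ and $\mathrm{out}_H(v)<K$ for every v.*
2. *$\mathrm{out}_T(v)<\mathrm{out}_S(v)+2K$ for every v.*
3. *Fewer than K variables outside X have $\mathrm{out}_T>\mathrm{out}_S$.*
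4. *Neither X nor the set of children of any variable contains an independent set of size K.*

*Proof.* In the probes below, variables that are not mentioned equal $0^-$.

1. Setting v = a gives $F=\mathrm{in}_S(v)$. Setting v = b gives $F=\mathrm{out}_H(v)$. Nothing loses, because there are no loops.
2. Setting v = 1 gives $F=\mathrm{out}_T(v)-\mathrm{out}_S(v)-\mathrm{out}_H(v)$. Now use item 1.
3. Setting K such variables to 1 gives F ≥ K.
4. Set the K independent variables to b. If they are taken from the children of v, also set v = a. Nothing loses, and there are at least K gains. ■

**Lemma 2** *In a tame instance with m constraints, $|X|<32K^5\cdot 2^{\,2\sqrt{\log m\,\log 2K}}$.*

*Proof.* Let d ≥ 1 be an integer. In a loopless digraph with all out-degrees below d, every nonempty subgraph has a vertex of total degree at most 2d − 2. Such a digraph is therefore (2d − 1)-colourable. By Lemma 1(4), we obtain the following.

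(∗) Fewer than 2Kd members of X have $\mathrm{out}_T<d$. The same holds for the children of any one variable.

Put $\beta=4K^2$ and $V_i=\{v:\mathrm{out}_T(v)\ge\beta^i\}$. Let $v\in V_{i+1}$ and $d=\beta^i$. By Lemma 1(2), $\mathrm{out}_S(v)>4K^2d-2K$. By Lemma 1(1), v then has more than 4Kd − 2 children. By (∗), more than 2Kd − 2 ≥ Kd of them lie in $V_i$. Since every variable has fewer than K parents,

$$|V_i|\ge\beta^i\,|V_{i+1}|.$$

Let j be least with $V_j=\emptyset$. If j ≥ 2, then $m\ge|V_0|\ge\beta^{(j-1)(j-2)/2}$. So in all cases $j\le 2+\sqrt{2\log m/\log\beta}$. Applying (∗) with $d=\beta^j$ gives $|X|<2K\beta^j$, and the bound follows. ■

We must also show that the values a and b create no hard problem of their own. Let W consist of the variables that occur in an H-arc, or have $\mathrm{out}_T>\mathrm{out}_S$, or have $c_v\ne0$. In a tame instance, Lemma 1 gives |W| ≤ K|X| + 2K.

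**Lemma 3** *A tame instance has an optimal assignment that equals $0^-$ outside W ∪ Y, for some set Y of fewer than $36K^7$ variables.*

*Proof.* Among the optimal assignments, choose σ with the most variables equal to $0^-$. *Resetting* any other variable to $0^-$ must strictly decrease the excess.

Suppose that v ∉ W has a value in $D^+$. Resetting v leaves ℓ unchanged. If v has a colour, the reset removes $\mathrm{out}_T(v)$ gains and $\mathrm{out}_S(v)\ge\mathrm{out}_T(v)$ losses. If $\sigma(v)=0^+$, it removes no gain. In neither case does it create a loss. So no such v exists, and it suffices to bound the size of $Y=\sigma^{-1}(\{a,b\})$.

Call a gaining S-arc or H-arc a *hit*, and a losing T-arc or N-arc a *clash*. The *support* of a hit consists of both ends for an S-arc with values (a, b), the head for an S-arc with values $(0^-,a)$, and the tail for an H-arc.

Resetting v ∈ Y preserves ℓ, creates no loss and removes all clashes at v. The only gains it removes are the hits whose support contains v. Hence

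(∗∗) every v ∈ Y lies in fewer clashes than supports of hits.

A variable with value b lies in fewer than 2K supports, by Lemma 1(1). By (∗∗), the T-arcs on $\sigma^{-1}(b)$ form a graph of maximum degree below 2K, which is 2K-colourable. By Lemma 1(4), every variable then has fewer than $2K^2$ children with value b. So a variable with value a lies in fewer than $K+K\cdot2K^2$ supports. Put $\Delta=3K^3$. Every v ∈ Y now lies in between 1 and Δ supports, and in fewer than Δ clashes.

Say that two hits *conflict* if a clash joins their supports. Each hit conflicts with fewer than $2\Delta^2$ others. If there were $2K\Delta^2$ hits, we could greedily choose K of them with no conflicts. Keep σ on their supports and reset all other variables. This gives a probe in which the K chosen hits still gain.

The probe uses no colour, so any loss in it is a clash of σ. The ends of a clash have equal values, and no support contains two variables of equal value. A surviving clash would therefore join the supports of two different chosen hits, which is excluded. Thus F ≥ K, contrary to tameness.

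There are consequently fewer than $2K\Delta^2$ hits, and $|Y|<4K\Delta^2=36K^7$. ■

The next lemma shows that the growth forced by Lemma 2 is of the right order.

**Lemma 4** *Given a connected graph G with n ≥ 2 vertices and maximum degree at most 4, one can construct in time $n^{O(\log n)}$ an instance whose maximum excess is 7 if G is 3-colourable, and at most 6 otherwise.*

*Proof.* Take the vertices of G and two more variables w and w′. Replace each edge of G by H-arcs in both directions, and add four H-arcs from w to w′. Thus X = V(G) ∪ {w}. Join every two members of X by two T-arcs in each direction, so that each member has $\mathrm{out}_T=2n$.

To *expand v by d*, do the following.

1. Create d new variables, each receiving one S-arc from v.
2. Join them by a tournament of T-arcs with all out-degrees at most d/2.
3. Expand each new variable u by $\mathrm{out}_T(u)$.

Fix a vertex $v_0$ of G. Expand $v_0$ by 2n − 1, and every other member of X by 2n. The recursion has depth at most 1 + log 2n, so it creates $n^{O(\log n)}$ variables. Finally, join every two variables by an N-arc in each direction, and add unary constraints to make all $c_v=0$. The excess now equals F, which we split into three parts.

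*Part 1: T-gains, S-losses and H-losses.* We have $\mathrm{out}_T-\mathrm{out}_S=1$ at $v_0$, and the difference is 0 at every other variable. So this part is at most 1. Equality holds exactly when $v_0$ has a colour and no H-arc loses.

*Part 2: H-gains and T-losses inside X.* If j members of X have value b, this part is at most $4j-4\binom j2\le4$.

*Part 3: S-gains, T-losses among siblings, and N-losses.* Consider a variable with value a that has j children with value b. Its incoming S-arc, its outgoing S-arcs and the tournament on its children contribute at most $1+j-\binom j2\le2$ to this part. Every S-gain is counted in this way, and different variables have disjoint sets of children. So if i variables have value a, this part is at most $2i-2\binom i2\le2$.

Thus F ≤ 7. If F = 7, then $v_0$ has a colour and no H-arc loses. Since G is connected, it is then properly 3-coloured.

Conversely, take a proper 3-colouring of G. The variable w has at least four children, so one of them, $u_1$, has at least two children. One of these, $u_2$, has a child $u_3$. Extend the colouring by setting w = b, $u_2=a$, $u_3=b$ and all remaining variables to $0^-$. The three parts are then 1, 4 and 2. ■

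*Proof of Theorem 1.* Fix k. If the instance is not tame, answer YES. Otherwise try each of the polynomially many sets Y allowed by Lemma 3, and fix the variables outside W ∪ Y to $0^-$. By Lemma 2, only $2^{O(\sqrt{\log m})}$ variables remain free.

The number of satisfied constraints is now a constant plus a sum of unary and binary tables on the free variables, with entries at most m. Whether it can reach ⌈m/2⌉ + k is an NP question of length $2^{O(\sqrt{\log m})}$. Convert it into a formula of length $n=2^{O(\sqrt{\log m})}$. Since $2^{\lceil\log n\rceil^2}=m^{O(1)}$, the padded formula can be written in polynomial time. Answer YES if one of these formulas is satisfiable.

For the second claim, recall that 3-colouring is NP-complete on connected graphs of maximum degree 4 [9]. A formula of length n therefore gives such a graph of size $n^{O(1)}$. Lemma 4 turns it into an instance of $Q^7_{\Gamma_0}$ in time $2^{O(\log^2 n)}$, which is polynomial in the padded length. For k > 7, add 2(k − 7) copies of $U^+$ on a new variable. This raises the maximum excess by k − 7. ■

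**Corollary 1** *All slices of $Q_{\Gamma_0}$ are in* P *if and only if* NP ⊆ DTIME(n^{O(log n)}). *If $Q_{\Gamma_0}$ is para-NP-hard, then* P = NP.

*Proof.* PADDED SAT is in P exactly when SAT can be solved in time $n^{O(\log n)}$. With Theorem 1, this gives the first claim.

For the second we use a standard padding argument, as in Impagliazzo's proof of Ladner's theorem (see [6]). If a finite union of slices is NP-hard, then SAT has a polynomial-time Turing reduction to PADDED SAT. On inputs of length n, each correctly padded query contains a formula of length $2^{O(\sqrt{\log n})}$, which is at most √n for large n. Answering the queries recursively takes time $t(n)\le n^{O(1)}(1+t(\sqrt n))$, and this is polynomial. ■

## 4 Capturing NP at One above the Guarantee

Call $L\subseteq\{0,1\}^*$ *nontrivial* if neither L nor its complement is empty.

**Theorem 2.** *For every nontrivial L ∈* NP *there is a finite signed language Γ of arity at most five such that $Q^1_\Gamma$ and L are equivalent under polynomial-time many-one reductions.*

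We first express L as a satisfiability problem for systems that avoid certain pairs of constraints. We then build a language in which a forbidden pair produces two gains, which is enough to beat the guarantee. A single gain will not be enough.

**Definition 3 (Pattern-Free System)** Let 𝓡 be a finite set of named relations on a finite set E. A *system* is a multiset of *atoms* $R(v_1,\dots,v_r)$, where R ∈ 𝓡 and the variables are distinct. The variable $v_1$ is the *key* of the atom. A *pattern* is a system of exactly two atoms. For a set Φ of patterns, a system is ***Φ-free*** if no two of its atoms form a member of Φ after an injective renaming of variables.

The next lemma adapts the encoding of oblivious machines by Feder and Vardi [7], using the triangular arrays of trellis automata [5]. We give a full proof because we need patterns of only two atoms, as well as property (b).

**Lemma 5** *For every nontrivial L ∈* NP *there are a finite set 𝓡 of relations of arity at most four, and a finite set Φ of patterns, such that:*

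*(a) different atoms of a Φ-free system have different keys;*

*(b) every Φ-free system has an assignment that violates at most one atom;*

*(c) satisfiability of Φ-free systems is polynomial-time many-one equivalent to L.*

*Proof.* Let the witnesses for w have length p(|w|), where p is a polynomial. Take a deterministic polynomial-time one-tape machine M that rejects w#y exactly when |y| = p(|w|) and y is not a witness for w. By the standard clocked, sweeping simulation (see [2]), we may assume that its halting time and head positions depend only on the input length. The tape is two-way infinite, the head starts on a marker just left of the input, and a halting configuration is repeated forever.

*Step 1: Words.* Let $\Sigma=\{\vdash,\dashv,\square,\triangleright,\#,0,1,?_0,?_1\}$. A word is *well formed* if it lies in

$$\vdash\ \square^*\ \triangleright\ \{0,1\}^*\ \#\ \{?_0,?_1\}^*\ \square^*\ \dashv .$$

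Read ⊢, ⊣ and □ as empty cells, ▷ as the marker with the head in its initial state, and $?_i$ as the bit i. A well-formed word is then a window of the initial configuration on some input w#y.

Call u *rejecting* if it is well formed, has odd length 2t + 1, and at time t the head is on the middle cell of the window in the rejecting state. Call u *doomed* if it is rejecting for every choice of the subscripts of its letters $?_i$.

The set of words that are not doomed is many-one equivalent to L. Given w, run M on $w\#0^{p(|w|)}$. Choose a well-formed window centred on the halting cell, with t at least the halting time. This word is doomed exactly when w ∉ L.

In the other direction, we can test in polynomial time whether u is rejecting. If it is not, then it is not doomed. If it is, then its input satisfies |y| = p(|w|), and M halts on the middle cell by time t for every y of that length. So u is doomed exactly when w ∉ L.

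*Step 2: Records.* The content of a cell, including the head and state if present, is a function of the contents of three cells one step earlier. Extend this rule arbitrarily to all triples. For |u| = 2t + 1, apply the rule to all consecutive triples, t times over, and call the one remaining symbol α(u). If u is well formed, α(u) is the content of the middle cell at time t.

Write u′ for u without its last letter, and u″ for u without its first letter. The *record* h(u) of a nonempty word consists of:

- a flag saying whether |u| = 1;
- the last letter of u;
- the state reached on u by a fixed finite automaton for the well-formed words;
- α(u) if |u| is odd, and the pair (α(u′), α(u″)) if |u| is even.

There are finitely many records, and h(u) determines whether u is rejecting. For |u| ≥ 2, every component of h(u) is determined by h(u′) and h(u″). In particular, for odd |u| these two records contain the three symbols from which α(u) is computed. So there is an operation ∘ on records with h(u) = h(u′) ∘ h(u″).

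*Step 3: Relations and patterns.* Let E consist of the records and a new value ⊥. The relations are the following.

- $\mathrm{Leaf}_\tau(v)$, for each letter $\tau\notin\{?_0,?_1\}$, requires v = h(τ).
- $\mathrm{Leaf}_?(v)$ requires $v\in\{h(?_0),h(?_1)\}$.
- Gate(v, l, r, g) requires v = l ∘ r if l and r are records with the same flag, and v = ⊥ otherwise. We call l and r the left and right *inputs*. The value of g is unconstrained.
- Out(o, v) requires that v is not the record of a rejecting word.

The set Φ forbids:

- **F1** two atoms with the same key;
- **F2** two Out atoms;
- **F3** two gates with the same left input;
- **F4** gates Gate(v, l, r, g) and Gate(v′, l′, r′, g′) such that either v′ = l and r′ ≠ g, or v′ = r and l′ ≠ g.

Property (a) is F1.

*Step 4: Analysis.* In a Φ-free system, we define inductively the *grounded* variables v and their sequences seq(v). A *leaf* is the key of a Leaf atom. It is grounded, with seq(v) = (v). The key of Gate(v, l, r, g) is grounded if l and r are grounded and either both or neither are leaves. In that case seq(v) is seq(l) followed by the last entry of seq(r). By F1 this is unambiguous. No sequence is longer than the number of atoms, so all of them can be computed in polynomial time.

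For a grounded gate key v, we claim that seq(r) is seq(v) without its first entry. This is clear if l and r are leaves. Otherwise F4 says that g is the right input of the gate with key l, and the left input of the gate with key r. By induction, seq(g) is both seq(l) without its first entry and seq(r) without its last entry. The claim follows.

Choose a subscript for each $\mathrm{Leaf}_?$ atom. Each seq(v) then spells a word $u_v$. Give each grounded v the value $h(u_v)$, and every other variable the value ⊥. By the claim, this satisfies all Leaf and Gate atoms. With F2, this proves (b). Conversely, by induction, any assignment satisfying all Leaf and Gate atoms has these values on the grounded variables, for some choice of subscripts.

The system is therefore satisfiable unless it has an atom Out(o, v) with v grounded and $u_v$ well formed. Suppose that it has one, and write $\mathrm{seq}(v)=(e_1,\dots,e_n)$. By induction, every consecutive pair in this sequence is the pair of inputs of a gate. So by F3, $e_i=e_j$ with i < j < n implies $e_{i+1}=e_{j+1}$. Any repetition thus leads to a repetition of $e_n$, which is impossible because ⊣ occurs only once.

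The entries are therefore distinct, and the subscripts in $u_v$ can be chosen independently. Hence the system is unsatisfiable exactly when $u_v$ is doomed. By Step 1, satisfiability reduces to L.

For the reverse reduction, take a well-formed word u of length n. Use variables $v_{i,j}$ for 1 ≤ i ≤ j ≤ n. Put on $v_{i,i}$ the Leaf atom for the i-th letter. Add $\mathrm{Gate}(v_{i,j},v_{i,j-1},v_{i+1,j},v_{i+1,j-1})$ for all i < j, and add $\mathrm{Out}(o,v_{1,n})$. Here o and the $v_{i+1,i}$ are new variables. This system is Φ-free, and it is unsatisfiable exactly when u is doomed. This proves (c). ■

*Proof of Theorem 2.* Take E, 𝓡 and Φ from Lemma 5, and write each pattern on variables from {1, …, 8}. Define the disjoint unions

$$D^+=\{0^+,\mathsf{run}\}\cup E\cup\{1^+,\dots,8^+\},\qquad D^-=\{0^-,\kappa\}\cup\Phi\cup\{1^-,\dots,8^-\}.$$

For 1 ≤ i ≤ 8, the values $i^+$ and $i^-$ have *number* i. The members of Φ ∪ {κ} are *tests*. The language Γ consists of $U^\pm$ and the following predicates.

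1. For each R ∈ 𝓡 there is a predicate $\hat R(z,x_1,\dots,x_r)$ of polarity +.
   - It loses if z = run and $(x_1,\dots,x_r)\notin R$.
   - It gains if z = κ and $x_1$ has number 1.
   - It gains if z = φ ∈ Φ, each $x_i$ has a number $n_i$, and $R(n_1,\dots,n_r)$ is an atom of φ.
2. Go(z) has polarity −, and gains if z = run.
3. Cap(z, x, y) has polarity −, and loses if z is a test and x and y have the same number.

All other scores are 0.

*Reduction from L.* By Lemma 5 we may start from a Φ-free system, say with n atoms. Take a new variable z, and replace each atom $R(\bar v)$ by $\hat R(z,\bar v)$. Add Go(z), and add n copies of Cap(z, u, v) for every two variables u, v of the system. Add unary constraints on z to make $c_z=1$. The excess is then $\tfrac12 s(\sigma(z))+F(\sigma)$.

Case 1: σ(z) = run. The excess is 3/2 minus the number of violated atoms. It is at least 1 exactly when σ satisfies the system.

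Case 2: σ(z) is a test. Excess at least 1 requires F ≥ 2. If some Cap loses, then F ≤ 0, so assume that no number is used twice. Under κ there is then at most one gain, by (a). Under φ, two gaining atoms would either be identical or form a copy of φ. The first is excluded by (a), and the second by Φ-freeness. So F ≤ 1.

Case 3: σ(z) is any other value. Then F = 0, and the excess is at most 1/2.

So the instance lies in $Q^1_\Gamma$ exactly when the system is satisfiable.

*Reduction to L.* Let I be an arbitrary instance. Whenever we determine the answer directly, the reduction outputs a fixed member or non-member of L.

Suppose first that I has no $\hat R$-constraint. Replacing all tests by $0^-$ removes every loss and changes nothing else. The maximum excess is therefore the maximum of a sum of unary terms, and we compute it directly. From now on, assume that I has an $\hat R$-constraint.

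Call an assignment *small* if it equals $0^-$ on all but at most 17 variables. Answer YES if ‖c‖ ≥ 2, or if some small assignment has excess at least 1. Otherwise |ℓ| ≤ 1/2 for all assignments, and

(†) every small assignment with F ≥ 1 has F = 1 and ℓ = −1/2.

We derive four facts from (†). In the small assignments below, variables that are not mentioned equal $0^-$.

(i) *All $\hat R$-constraints have the same first variable z, and $\ell(\sigma)=\tfrac12 s(\sigma(z))$.* Take any constraint $\hat R(z,v_1,\dots)$, and set z = κ and $v_1=1^-$. This constraint gains, and nothing loses, since a losing Cap needs two distinct numbered variables. All signs are negative, so (†) gives $\sum_v c_v=1$. As ‖c‖ ≤ 1, one variable $v^*$ has $c_{v^*}=1$ and all other $c_v$ vanish. If $v^*\ne z$, change its value from $0^-$ to $0^+$, or from $1^-$ to $1^+$. This preserves F and makes ℓ = 1/2, contrary to (†). So $z=v^*$ for every $\hat R$-constraint.

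(ii) *Every Go-constraint is on z.* If Go(v) occurs with v ≠ z, set v = run and $z=0^+$. Then F ≥ 1 and ℓ = 1/2, contrary to (†).

(iii) *The system 𝒮 obtained by deleting z from the $\hat R$-constraints is Φ-free.* If two atoms form a copy of φ, set z = φ and number their variables as in φ. No number is used twice, so nothing loses and F ≥ 2.

(iv) *For any two keys u ≠ v of 𝒮, the instance contains Cap(z, u, v) or Cap(z, v, u).* Otherwise, setting z = κ and $u=v=1^-$ gives F ≥ 2.

Now let σ be any assignment with excess at least 1. We show that σ(z) = run. If σ(z) is neither run nor a test, then nothing gains, by (i) and (ii), and the excess is at most 1/2.

Suppose that σ(z) is a test. Then F(σ) ≥ 2, and only $\hat R$-constraints gain. Let $t_i$ be the number of gaining atoms whose key has number i. At most two of the $t_i$ are nonzero. The keys are distinct by (iii) and (a), so (iv) gives

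$$2\le F(\sigma)\le\sum_i\Bigl(t_i-\binom{t_i}{2}\Bigr).$$

Each summand is at most 1, and it is positive only when $t_i\in\{1,2\}$. Hence at most four constraints gain. Keep σ on z and on their at most 16 other variables, and reset everything else to $0^-$. This keeps all gains and creates no loss. The result is a small assignment with F ≥ 2, contrary to (†).

So only assignments with σ(z) = run matter. We may also assume that all other variables take values in E, since replacing their other values by members of E removes no gain and creates no loss. Let q be the number of Go-constraints. The excess is then 1/2 + q minus the number of violated atoms of 𝒮.

If q = 0, the answer is NO. If q ≥ 2, it is YES by (b). If q = 1, it is YES exactly when 𝒮 is satisfiable, and this question reduces to L by (c). ■

**Corollary 2** *Assume* P ≠ NP. *Then there is a finite signed language Γ for which $Q^1_\Gamma$ is neither in* P *nor* NP*-complete. Moreover, no algorithm decides, given a finite signed language Γ, whether $Q^1_\Gamma$ is in* P.

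*Proof.* The first claim follows from Theorem 2 and Ladner's theorem [13].

For the second, let e be a Turing machine. Let $L_e$ consist of the empty string and all satisfiable formulas φ such that e halts on empty input within |φ| steps. This is a nontrivial language in NP. It is NP-complete if e halts, and finite otherwise. A verifier for $L_e$ with a polynomial time bound can be computed from e, and the construction of Γ from such a verifier is effective. An algorithm as in the statement would therefore decide the halting problem. ■

Remark. Theorem 2 also applies to specific problems. For example, there is a fixed finite language for which exceeding ⌈m/2⌉ is polynomial-time equivalent to GRAPH ISOMORPHISM. The theorem concerns k = 1 only, whereas Theorem 1 bounds the complexity of every slice.

## 5 Conclusion

For MAX CSP with distinct variables in each constraint, the question one above a tight lower bound can have the complexity of any nontrivial problem in NP. Allowing a larger constant does not restore a dichotomy: unless NP ⊆ DTIME(n^{O(log n)}), there is a language of arity two on seven values whose above guarantee problem is neither in XP nor para-NP-hard.

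We leave three questions. First, both constructions use distinctness, since constraints such as N(v, v) would let an instance switch off the probes. Can intermediate complexity occur when variables may be repeated? Second, is there a finite language whose problem above the tight lower bound is neither fixed parameter tractable nor W[1]-hard? Third, is membership of $Q_\Gamma$ in FPT, or in XP, a decidable property of Γ?
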